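# Gradient Ascent on Neural Dual Potentials for Regularized Optimal Transport: Bounded Trajectories and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient ascent on neural networks that parametrize the dual of regularized optimal transport between empirical measures. At regularization $\lambda$, Daniels, Maunu and Hand reach accuracy $\epsilon$ in $O(1/(\lambda\epsilon))$ iterations, assuming that the networks are nearly linear and that their weights stay bounded. We prove that the weights stay bounded, by bounding the length of the whole trajectory uniformly as $\lambda,\epsilon\to0$. We also improve the iteration count to $O(1/\lambda+\log(1/\epsilon))$ for $\chi^2$ regularization and to $O(1/\lambda+\lambda/\epsilon)$ for entropy regularization. The constants are polynomial in the number of samples and uniform over bounded costs, and both orders are sharp. The results apply to randomly initialized deep ReLU networks whose width does not depend on $\lambda$ or $\epsilon$. A halving schedule for $\lambda$ reduces the term $1/\lambda$ to $\log(1/\lambda)$.

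## 1 Introduction

A regularized optimal transport plan is determined by two dual potentials. Seguy et al. [19] represent these potentials by neural networks and train them by gradient ascent. Daniels, Maunu and Hand [3] combine the trained potentials with a score-based model in order to sample the plan.

Although the dual objective is concave in the potentials, it is not concave in the weights. The main theorem of [3], Theorem 4.2, shows that training nevertheless reaches accuracy $\epsilon$ within $2\kappa R^2/(\alpha\lambda\epsilon)$ iterations for an $\alpha$-strongly convex regularizer. It assumes that all reachable weights lie in a ball of radius $R$, and that at these weights the tangent kernel has condition number at most $\kappa$ and the network Hessian is small.

This leaves several gaps. The radius $R$ is not bounded, although the required width depends on it. The Hessian condition excludes ReLU networks. The entropic dual has an unbounded Hessian, so it fails the theorem's smoothness hypothesis. Finally, the rate uses no structure specific to transport. Our contributions are the following.

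1. We bound the total length of the training trajectory explicitly. It therefore suffices to control the network on a ball known before training. The bound comes from a Łojasiewicz inequality for the transport dual that does not degenerate as $\lambda\to0$.
2. We improve $1/(\lambda\epsilon)$ to $1/\lambda+\lambda/\epsilon$ for all the strongly convex regularizers of [3] and for entropy. For $\chi^2$ we improve it to $1/\lambda+\log(1/\epsilon)$. Two-point examples show that these orders are sharp.
3. We verify our hypotheses for deep ReLU networks. One random network of polynomial width works for all costs in $[0,1]$, all $\lambda\le1$ and all accuracies. With a halving schedule, it solves the $\chi^2$ problem in a number of iterations logarithmic in both $1/\lambda$ and $1/\epsilon$.

## 2 Background and Related Work

### 2.1 Regularized Optimal Transport

Let $\sigma,\tau$ be strictly positive probability vectors on finite sets $\mathcal X,\mathcal Y$ of sizes $n,m$, and put $N=n+m$. For an edge $e=(x,y)$ write $q_e=\sigma(x)\tau(y)$. The cost $c$ is arbitrary, with oscillation $C=\max c-\min c$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, and $\|\cdot\|$ for the Euclidean or operator norm.

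**Definition 2.1 (Regularized OT).** Let $f:[0,\infty)\to\mathbb R$ be continuous, strictly convex, superlinear and differentiable on $(0,\infty)$, with $f(1)=0$. For $\lambda>0$, the primal problem is to minimize
$$K_\lambda(\pi)=\sum_e c_e\pi_e+\lambda\sum_e q_ef(\pi_e/q_e)$$
over couplings $\pi$ of $\sigma$ and $\tau$.

Set $f^*(v)=\max_{p\ge0}(pv-f(p))$ and $M=(f^*)'$. For $u=(\varphi,\psi)\in\mathbb R^N$ let $V_e(u)=\varphi(x)+\psi(y)-c_e$. The dual objective and the pseudo-plan of $u$ are
$$J_\lambda(u)=\langle\sigma,\varphi\rangle+\langle\tau,\psi\rangle-\lambda\sum_e q_ef^*(V_e/\lambda),\qquad \pi_e(u)=q_eM(V_e/\lambda).$$
The gradient is the marginal error $g(u)=(\sigma-\pi_X(u),\,\tau-\pi_Y(u))$. We write
$$r(u)=|g(u)|_1,\qquad \Delta(u)=\max J_\lambda-J_\lambda(u).$$
The following standard facts are proved in Appendix A.

**Proposition 2.2.** *The concave function $J_\lambda$ has a maximizer $u^*$. The plan $\pi^*=\pi(u^*)$ solves the primal problem, and $K_\lambda(\pi^*)=J_\lambda(u^*)$. For every $u$ and every coupling $\pi'_e=q_ep'_e$, with $p_e=M(V_e(u)/\lambda)$,*
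$$\Delta(u)\le\lambda\sum_e q_e\Big[f(p'_e)-f(p_e)-\frac{V_e(u)}{\lambda}(p'_e-p_e)\Big].\tag{1}$$
*Equality holds for $\pi'=\pi^*$.*

Our training results concern two classes of regularizers.

- **(S)** $f$ is $\alpha$-strongly convex and $C^1$ on $[0,\infty)$. This contains the strongly convex class of [3], and in particular $\chi^2$ regularization, $f(p)=(p-1)^2$.
- **(KL)** $f(p)=p\log p$, so that $f^*(v)=M(v)=e^{v-1}$.

Let $w$ and $\bar w$ be the smallest and largest entries of $(\sigma,\tau)$, and let
$$\delta=\min\{|\sigma(I)-\tau(I')|:\ I\subseteq\mathcal X,\ I'\subseteq\mathcal Y,\ \sigma(I)\ne\tau(I')\}.$$
Then $0<\delta\le w$. For uniform weights $\delta\ge1/(nm)$, and $\delta=1/n$ if also $n=m$. We call the marginals *nondegenerate* if $\sigma(I)=\tau(I')$ only when both sets are empty or both are full. Uniform weights are nondegenerate when $\gcd(n,m)=1$.

### 2.2 Convergence of Dual Methods

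The closest result on training neural potentials is [3]. Wang and Goldfeld [22] bound the approximation and sampling errors of neural entropic transport, leaving aside the optimization error.

Without networks, linear convergence of dual ascent with instance-dependent constants is classical [15]. For $\chi^2$ regularization, González-Sanz, Nutz and Riveros Valdevenito prove linear convergence [7] and an explicit Polyak–Łojasiewicz inequality [8]. That inequality needs one marginal to have a density, and its constant is a power of $1/\lambda$ that grows with the dimension. Our inequality concerns two discrete marginals, and it gives a contraction rate that depends on neither $\lambda$ nor $c$.

For entropy, the standard polynomial bound for Sinkhorn's algorithm also has order $1/(\lambda\epsilon)$ [6]. G. Wang [20] uses the quantity $\delta$ and proves a local inequality $\Delta\le\lambda Ar$. His constant $A$ contains $\log(1/\min_e\pi_e^*)$, which can be of order $1/\lambda$. We obtain $A=N\log N$ on the whole region $r\le\delta/2$. In [21] he shows that Sinkhorn's algorithm reaches accuracy $\tilde O(\lambda)$ in $O(1/\lambda)$ iterations, with constants that depend on the cost matrix and the marginals.

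Several of our tools are borrowed:

- Bounding trajectory length by a gradient inequality goes back to Łojasiewicz and Kurdyka [12]. Convexity alone does not provide such an inequality [1].
- Using a length bound to keep a network near its initialization is standard for least squares [16].
- Lemma A.2 is a sensitivity estimate for convex flows of the kind in [9].
- Applying Hall's theorem to a nearly scaled matrix is an idea from [13]. Integrality was used to bound the complexity of first-order methods for linear programs in [10].

## 3 Training the Dual Potentials

Let $S(\theta)=(\varphi_\theta,\psi_\theta)\in\mathbb R^N$ collect the network outputs on $\mathcal X$ and $\mathcal Y$. We assume that $S$ is continuous. Let $D_\theta$ be the Jacobian computed by backpropagation, with the ReLU derivative at zero set to $0$. The tangent kernel is $D_\theta D_\theta^\top$.

**Algorithm 1 (Gradient ascent).** Given $\theta_0$ and $\eta>0$, set $u_t=S(\theta_t)$ and
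$$\theta_{t+1}=\theta_t+\eta D_{\theta_t}^\top g(u_t).$$

This is the full-batch iteration analyzed in [3]. We also consider its combination with the classical scaling heuristic, for which see [18].

**Algorithm 2 (Halving schedule).** Given $\lambda\le1$, let $j_*=\lceil\log_2(1/\lambda)\rceil$ and $\lambda_j=2^{j_*-j}\lambda$. For $j=0,\dots,j_*-1$, run Algorithm 1 on $J_{\lambda_j}$ from the current weights until $r\le\delta/2$. Then run it on $J_\lambda$.

We write $\Delta_t=\Delta(u_t)$ and $r_t=r(u_t)$. Let $T(\epsilon)$ be the total number of iterations taken before the gap for $J_\lambda$ is at most $\epsilon$.

## 4 Theoretical Analysis

**Assumption 4.1 (Conditioning on a set $\Theta$).** There are $\rho_M\ge\rho_m>0$ and $\zeta>0$ such that, for every $\theta\in\Theta$:

1. $\rho_m I\preceq D_\theta D_\theta^\top\preceq\rho_M I$;
2. $\|S(\theta+\xi)-S(\theta)-D_\theta\xi\|\le\frac12\sqrt{\rho_m}\,\|\xi\|$ whenever $\|\xi\|\le\zeta$.

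Put $\kappa=\rho_M/\rho_m$. The first condition is the kernel condition of [3], imposed on the $N$ outputs. The second replaces their Hessian condition. It holds for some $\zeta$ whenever $S$ is $C^1$ and $\Theta$ is compact, and $\zeta$ only restricts the step size.

The rate is governed by a pair $(\gamma,A)$, taken from any applicable row below. Neither number depends on $c$ or $\lambda$.

| Regularizer | $\gamma$ | $A$ |
|---|---|---|
| (S), with $\lvert f'(s)-f'(t)\rvert\le H\lvert s-t\rvert^\gamma$ on $[0,2/w]$ | in $[0,1]$ | $NHw^{-2\gamma}$ |
| (KL) | $0$ | $N\log N$ |
| (KL), nondegenerate marginals | $1$ | $\delta^{-1}N^3\log N$ |

Every $f$ in (S) admits $\gamma=0$. The $\chi^2$ regularizer admits $\gamma=1$ with $H=2$. Define
$$B=2C+2\lambda\big(f'(2/w)-f'(1/2)\big),\qquad \Psi_\gamma(z)=\int_1^{\max(1,z)}y^{-2\gamma/(1+\gamma)}\,dy,$$
so that $\Psi_0(z)\le z$ and $\Psi_1(z)=\log_+z$.

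**Theorem 4.2 (Confinement and Convergence).** *Let $f$ be in class (S) or (KL). Suppose that Assumption 4.1 holds on the closed ball around $\theta_0$ of radius*
$$R=\sqrt{N/\rho_m}\,\big(2nmB+8\Delta_0/w\big),$$
*or on any set containing the iterates. In case (S) put $L=2\bar w/(\alpha\lambda)$. In case (KL) put $L=4\mu/\lambda$, where $\mu\ge\max\{|\pi(u_0)|_1,\,10\sqrt{N\kappa}\}$. Run Algorithm 1 with $\eta\le1/(5L\rho_M)$ and $4\eta\Delta_0\le\zeta^2$, and set $\Gamma=4N/(\eta\rho_m)$. Then:*

1. *$\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|\le R$, and $\theta_t$ converges to weights whose outputs maximize $J_\lambda$.*
2. *For every $\epsilon>0$,*
$$T(\epsilon)\le1+\Gamma\Big(\frac{4\Delta_0}{\delta^2}+\lambda A\,\Psi_\gamma\Big(\frac{\lambda A}{\epsilon}\Big)\Big).\tag{2}$$
*Regardless of $\delta$, also $T(\epsilon)\le1+\Gamma(4\Delta_0/w^2+B^2/\epsilon)$.*
3. *$|\pi(u_t)-\pi^*|_1\le\frac N2\sqrt{\Gamma\Delta_t}$ for all $t$.*

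To read the theorem, take $0\le c\le1$, $\lambda\le1$ and $u_0=0$. Then
$$\Delta_0\le K_\lambda(q)-J_\lambda(0)\le1+\lambda f^*(0),\tag{3}$$
so $R$ is bounded uniformly in $\lambda$. The step can be taken proportional to $\lambda$. Then (2) has order $1/\lambda+\lambda/\epsilon$ for $\gamma=0$, and order $1/\lambda+\log(1/\epsilon)$ for $\gamma=1$. For instance, for $\chi^2$ with $n=m$, uniform weights and $\eta=1/(5L\rho_M)$, it reads
$$T(\epsilon)\le1+160\,\kappa\Big(\frac{n^2}{\lambda}+n^3\log_+\frac{4n^3\lambda}{\epsilon}\Big).$$

Since $R$ is known in advance, Assumption 4.1 can be checked for concrete networks. Let $\mathcal X,\mathcal Y\subset\mathbb R^d$. A ReLU network of depth $k\ge1$ and width $W$ is given by
$$F_0(x)=\frac{(x,1)}{\|(x,1)\|},\qquad F_l(x)=\sqrt{2/W}\,\big(U_lF_{l-1}(x)\big)_+,\qquad \varphi_\theta(x)=\langle a,F_k(x)\rangle.$$
Initially the matrices $U_l$ have independent standard Gaussian entries, and $a=0$. The network $\psi_\theta$ is an independent copy. All layers are trained.

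Let $\vartheta(s)=\frac1\pi\big(\sqrt{1-s^2}+(\pi-\arccos s)s\big)$ be the arc-cosine kernel [2]. Apply $\vartheta$ entrywise $k$ times to the Gram matrices of $F_0$ on $\mathcal X$ and on $\mathcal Y$. Let $\rho$ be the smallest eigenvalue of the two resulting matrices. We show in Appendix B.4 that $0<\rho\le1$ always holds.

**Theorem 4.3 (Deep ReLU Networks).** *There are a constant $C_k$, depending only on $k$, and a universal polynomial $P=P(N,1/\rho)$ with the following property. Let $\sigma,\tau$ be uniform, let $\beta\in(0,1)$, and let*
$$W\ge C_kN^8\rho^{-2}\log(2/\beta).$$
*Use the step $\ell\sqrt\rho/(3200N^2)$ when training at regularization $\ell$. With probability at least $1-\beta$, the following bounds on $T(\epsilon)$ hold simultaneously for all costs $0\le c\le1$ and all $\lambda,\epsilon\in(0,1]$.*

| | Algorithm 1 | Algorithm 2 |
|---|---|---|
| $\chi^2$ | $P\cdot\big(\frac1\lambda+\log\frac1\epsilon\big)$ | $P\cdot\log\frac2{\lambda\epsilon}$ |
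| KL | $P\cdot\big(\frac1\lambda+\frac\lambda\epsilon\big)$ | $P\cdot\big(\log\frac2\lambda+\frac\lambda\epsilon\big)$ |

*If $\gcd(n,m)=1$, the first row also holds for KL.*

Both theorems rest on two inequalities for the transport dual, neither of which involves networks. The first controls the length of the trajectory.

**Theorem 4.4 (Uniform Łojasiewicz Inequality).** *For every $f$ in Definition 2.1, there is a nondecreasing function $s:(0,\infty)\to(0,\infty)$ such that $r(u)\ge s(\Delta(u))$ whenever $\Delta(u)>0$, and*
$$\int_0^{b}\frac{dt}{s(t)}\le\frac{nmB}{2}+\frac{2b}{w}\qquad\text{for all }b>0.$$

The function $s$ depends on the fine structure of the instance, but the bound on its integral does not. The second inequality controls the rate.

**Theorem 4.5 (Cost-Independent Error Bound).** *For $(\gamma,A)$ as above, every $u$ with $r(u)\le\delta/2$ satisfies*
$$\Delta(u)\le\lambda A\,r(u)^{1+\gamma}.$$

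All four theorems are proved in Appendix B.

## 5 Examples

The orders in Theorem 4.2 are attained with two points on each side. Take $\mathcal X=\mathcal Y=\{1,2\}$, $\lambda\le1/10$, and the linear model $S(\theta)=\theta$ with $\theta_0=0$. Here $\rho_m=\rho_M=1$ and $\zeta$ is arbitrary. Run Algorithm 1 with any step allowed by Theorem 4.2.

**Proposition 5.1 ($\chi^2$ Lower Bound).** *Let $\sigma=(\frac12+\delta,\frac12-\delta)$ with $0<\delta\le\frac14$, let $\tau$ be uniform, and let $c(x,y)=\mathbf 1_{x\ne y}$. For $\epsilon\le\delta/4$,*
$$T(\epsilon)\ge\max\Big\{\frac1{2\lambda\delta},\ \log\frac{\delta}{2\epsilon}\Big\}.$$

Taking $\delta=4\epsilon$ shows that the order $1/(\lambda\epsilon)$ cannot be improved uniformly over real weights. Some dependence on $\delta$ in (2) is therefore necessary. The gain for empirical measures comes from the discreteness of their weights.

**Proposition 5.2 (Entropic Lower Bound).** *Let $\sigma,\tau$ be uniform, let $c(2,1)=1$, and let $c=\frac12$ on the other edges. For $\lambda e^{-1/(4\lambda)}\le\epsilon\le\lambda/16$,*
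$$T(\epsilon)\ge\max\Big\{\frac1\lambda,\ \frac{\lambda}{48\epsilon}-1\Big\}.$$

Thus, for entropy with degenerate marginals, Algorithm 1 has no bound polynomial in $1/\lambda$ and $\log(1/\epsilon)$. Both propositions are proved in Appendix B.5.

## 6 Discussion and Future Work

On a fixed data set, weaker regularization and higher accuracy require more iterations but no additional width. The number of iterations needed for high accuracy depends on the regularity of $f'$, including at zero. This separates $\chi^2$ from entropy.

We have not optimized the powers of $N$, and (2) improves on a $1/(\lambda\epsilon)$ bound only when $\epsilon$, and for $\gamma=0$ also $\lambda$, is below an inverse power of $N$. As in [3], the theory covers full-batch training on finite supports with a well-conditioned kernel. The lower bounds concern constant-step gradient ascent, and we make no claim of speed over specialized transport solvers. It remains open to prove a comparable confinement theorem for minibatch training.

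## A Properties of $f$-Divergence Regularization

The number $M(v)$ is the unique maximizer in the definition of $f^*(v)$. The function $M$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. For $p>0$, we have $M(v)=p$ exactly when $v=f'(p)$.

*Proof of Proposition 2.2.* Write
$$J_\lambda(u)=\sum_eq_ec_e-\sum_eq_e\big[\lambda f^*(V_e/\lambda)-V_e\big].$$
Each bracket tends to $+\infty$ as $|V_e|\to\infty$, and $V(u)$ ranges over an affine subspace. Hence a maximizer $u^*$ exists. Since $g(u^*)=0$, the plan $\pi^*$ is a coupling.

For any coupling $\pi'$, substituting $f^*(V_e/\lambda)=p_eV_e/\lambda-f(p_e)$ shows that the right side of (1) equals $K_\lambda(\pi')-J_\lambda(u)$. This quantity is nonnegative by the Fenchel–Young inequality, and it vanishes at $(\pi^*,u^*)$. All claims follow. ∎

View $z\in\mathbb R^{\mathcal X\times\mathcal Y}$ as a flow. It sends $|z_e|$ from $x$ to $y$ if $z_e>0$, and from $y$ to $x$ if $z_e<0$. Call $z$ *acyclic* if this flow has no directed cycle. Write $z_X,z_Y$ for its row and column sums.

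**Lemma A.1 (Flows).** *Let $r=|z_X|_1+|z_Y|_1$. If $z$ is acyclic, then $|z|_\infty\le r/2$ and $|z|_1\le Nr/2$. For any $z$, there is an acyclic $z'$ with the same row and column sums such that each $z'_e$ lies between $0$ and $z_e$.*

*Proof.* The net outflows $(z_X,-z_Y)$ sum to zero, so the total supply is $r/2$. By flow decomposition [14], an acyclic flow is a sum of flows along simple paths, of total value $r/2$. Each path has fewer than $N$ edges, which gives the two bounds. For the last claim, repeatedly reduce the flow around a directed cycle until one of its edges vanishes. ∎

**Lemma A.2 (Stability).** *For every $u$, we have $|\pi(u)-\pi^*|_\infty\le r(u)/2$ and $|\pi(u)-\pi^*|_1\le Nr(u)/2$.*

*Proof.* Define heights $h(x)=\varphi(x)-\varphi^*(x)$ and $h(y)=\psi^*(y)-\psi(y)$. Then $V_e(u)-V_e(u^*)=h(x)-h(y)$. Since $M$ is nondecreasing, every arc of the flow $\pi(u)-\pi^*$ goes strictly downhill. This flow is therefore acyclic. Its row and column sums are $-g(u)$, so Lemma A.1 applies. ∎

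**Lemma A.3 (Range).** *There is an interval $\mathcal I$ of length $B$ such that every $u$ with $r(u)\le w/2$ satisfies*
$$V_e(u)\in\mathcal I\ \text{ and }\ p_e\le\frac3{2w}\ \text{ for all }e,\qquad |\pi(u)|_1\le\frac32,\qquad \Delta(u)\le Br(u).$$

*Proof.* All the averages $\sum_y\tau(y)p_{xy}$ and $\sum_x\sigma(x)p_{xy}$ lie in $[\frac12,\frac32]$. This bounds $p_e$ and $|\pi(u)|_1$, and it gives $V_e\le b_+:=\lambda f'(2/w)$. It also shows that each row and each column has an entry with $V_e\ge b_-:=\lambda f'(1/2)$.

Given $(x,y)$, choose such entries $(x,y')$ and $(x',y)$. Then
$$V_{xy}\ge V_{xy'}+V_{x'y}-V_{x'y'}-2C\ge2b_--b_+-2C.$$
So we may take $\mathcal I=[2b_--b_+-2C,\ b_+]$.

This also applies to $u^*$. Hence the heights of Lemma A.2 satisfy $|h(x)-h(y)|\le B$ for all $x\in\mathcal X$ and $y\in\mathcal Y$, and $h$ has oscillation at most $2B$. By concavity,
$$\Delta(u)\le\langle g,u^*-u\rangle=-\langle(g_X,-g_Y),h\rangle.$$
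The entries of $(g_X,-g_Y)$ sum to zero, so the right side is at most $Br(u)$. ∎

## B Proofs

### B.1 Proof of Theorem 4.4 (Uniform Łojasiewicz Inequality)

Because $\pi^*$ is a coupling, $\langle(\sigma,\tau),u-u^*\rangle=\sum_e\pi_e^*\big(V_e(u)-V_e(u^*)\big)$. Therefore
$$\Delta(u)=\sum_e\int_{V_e(u^*)}^{V_e(u)}\big(q_eM(v/\lambda)-\pi_e^*\big)\,dv.\tag{4}$$
Put $G_e(v)=2|q_eM(v/\lambda)-\pi_e^*|$. Define a finite measure $\nu$ on $(0,\infty)$ by
$$\nu(E)=\frac12\sum_e\int_{\mathcal I}G_e(v)\,\mathbf 1\{G_e(v)\in E\}\,dv.$$

Suppose that $r=r(u)\le w/2$. By Lemma A.3, each interval of integration in (4) lies in $\mathcal I$. On that interval, monotonicity of $M$ and Lemma A.2 give $G_e(v)\le2|\pi_e(u)-\pi_e^*|\le r$. Hence
$$\Delta(u)\le\nu\big((0,r]\big).\tag{5}$$

Let $s_0(t)=\inf\{y>0:\nu((0,y])\ge t\}$, with $\inf\emptyset=\infty$. This function is nondecreasing and positive for $t>0$. It is the quantile function of $\nu$, so
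$$\int_0^\infty\frac{dt}{s_0(t)}=\int\frac{\nu(dy)}{y}=\frac12\sum_e\int_{\mathcal I}\mathbf 1\{G_e(v)>0\}\,dv\le\frac{nmB}2.$$

Set $s=\min\{s_0,w/2\}$. The inequality $r(u)\ge s(\Delta(u))$ follows from (5) if $r(u)\le w/2$, and it is trivial otherwise. The integral bound follows from $1/s\le1/s_0+2/w$. ∎

### B.2 Proof of Theorem 4.5 (Cost-Independent Error Bound)

Write $\pi=\pi(u)$ and $r=r(u)\le\delta/2$. Call an edge *heavy* if $\pi_e\ge\delta/(4nm)$. We correct $\pi$ to a coupling while adding mass only on heavy edges, and then apply (1).

**The correction.** For $I\subseteq\mathcal X$, let $I'$ be its set of neighbors along heavy edges. The other edges carry total mass at most $\delta/4$, so
$$\sigma(I)\le\pi_X(I)+|g_X|_1\le\pi_Y(I')+\delta/4+|g_X|_1\le\tau(I')+\delta/4+r<\tau(I')+\delta.$$
By the definition of $\delta$, this forces $\sigma(I)\le\tau(I')$. The weighted form of Hall's theorem [11] states that these inequalities, for all $I$, imply the existence of a coupling $\pi^\circ$ supported on the heavy edges.

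Apply Lemma A.1 to $\pi^\circ-\pi$, and call the resulting acyclic flow $z$. Then $\pi'=\pi+z$ has marginals $\sigma,\tau$ and lies entrywise between $\pi$ and $\pi^\circ$. So $\pi'$ is a coupling, and
$$|z|_\infty\le r/2,\qquad |z|_1\le Nr/2,\qquad z_e>0\text{ only on heavy edges.}$$

**Class (S).** If $p_e=0$, then $z_e=0$ and the corresponding term of (1) vanishes. Otherwise $V_e/\lambda=f'(p_e)$. Both $p_e$ and $p'_e$ lie in $[0,2/w]$, so the bracket in (1) is at most $H|z_e/q_e|^{1+\gamma}$. Since $q_e\ge w^2$,
$$\Delta(u)\le\lambda H|z|_1\big(|z|_\infty/w^2\big)^\gamma\le\lambda NHw^{-2\gamma}r^{1+\gamma}.$$

**Class (KL).** Now (1) reads
$$\Delta(u)\le\lambda\sum_e\Big[(\pi_e+z_e)\log\Big(1+\frac{z_e}{\pi_e}\Big)-z_e\Big].\tag{6}$$
If $z_e\le0$, the bracket is at most $|z_e|$. If $z_e>0$, it is at most $z_e\log(1+z_e/\pi_e)\le z_e\log(1+nm)$, because $e$ is heavy and $z_e\le\delta/4$. In both cases it is at most $2|z_e|\log N$. Thus $\Delta(u)\le\lambda rN\log N$.

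**Class (KL) with nondegenerate marginals.** If $r>\delta/(2nm)$, the claim follows from the preceding bound and $nm\le N^2/4$.

Suppose instead that $r\le\delta/(2nm)$. Each connected component of the heavy graph on $\mathcal X\sqcup\mathcal Y$ has equal $\sigma$-mass and $\tau$-mass, since the graph supports $\pi^\circ$. By nondegeneracy the graph is connected.

Choose a new $z$, supported on a spanning tree of heavy edges, with row and column sums $g(u)$. This is possible because $g_X$ and $g_Y$ have the same sum. The flow $z$ is acyclic, so $|z_e|\le r/2\le\pi_e$ on the tree, and $\pi+z$ is a coupling. Each bracket in (6) is at most $z_e^2/\pi_e$. Hence
$$\Delta(u)\le\lambda Nnm\,r^2/\delta\le\lambda Ar^2.\qquad∎$$

### B.3 Proof of Theorem 4.2 (Confinement and Convergence)

**Lemma B.1 (One Step).** *Let $\eta,L,\mu$ be as in Theorem 4.2. Suppose that Assumption 4.1 holds at $\theta_t$, that $\Delta_t\le\Delta_0$, and, in case (KL), that $|\pi(u_t)|_1\le\mu$. Then*
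$$r_t^2\le\Gamma(\Delta_t-\Delta_{t+1}),\qquad r_t\,\|\theta_{t+1}-\theta_t\|\le4\sqrt{N/\rho_m}\,(\Delta_t-\Delta_{t+1}).\tag{7}$$
*In case (KL), also $|\pi(u_{t+1})|_1\le\mu$.*

*Proof.* Write $u=u_t$, $g=g(u)$ and $\xi=D_{\theta_t}^\top g$. Then $\sqrt{\rho_m}\|g\|\le\|\xi\|\le\sqrt{\rho_M}\|g\|$.

Take any $\eta'\le\eta$ with $\eta'\|\xi\|\le\zeta$, and put $d=S(\theta_t+\eta'\xi)-u$. Assumption 4.1 gives
$$\langle g,d\rangle\ge\tfrac12\eta'\|\xi\|^2,\qquad \|d\|\le\tfrac32\sqrt{\rho_M}\,\eta'\|\xi\|.\tag{8}$$

We claim that $J_\lambda(u+d)\ge J_\lambda(u)+\langle g,d\rangle-\frac L2\|d\|^2$.

- In case (S), $M$ is $1/\alpha$-Lipschitz and $\sum_eq_e(d_x+d_y)^2\le2\bar w\|d\|^2$. This proves the claim.
- In case (KL), $\|g\|\le2+2\mu\le3\mu$, so (8) gives $\|d\|\le9\lambda/40$. Along the segment from $u$ to $u+d$, each $V_e$ changes by at most $\sqrt2\|d\|<\lambda\log2$. Each $\pi_e$ therefore at most doubles. The second derivative of $-J_\lambda$ along the segment is then $\lambda^{-1}\sum_e\pi_e(d_x+d_y)^2\le L\|d\|^2$.

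Combining the claim with (8) and $\eta'L\rho_M\le1/5$ gives
$$J_\lambda(u+d)-J_\lambda(u)\ge\Big(\frac12-\frac9{40}\Big)\eta'\|\xi\|^2\ge\frac{\eta'}4\|\xi\|^2.\tag{9}$$

If $\eta\|\xi\|>\zeta$, then (9) with $\eta'=\zeta/\|\xi\|$ gives $\Delta_0\ge\zeta^2/(4\eta')>\zeta^2/(4\eta)$. This contradicts the choice of $\eta$. So we may take $\eta'=\eta$. Then (7) follows from (9) and $\|\xi\|\ge\sqrt{\rho_m/N}\,r_t$.

It remains to bound the mass in case (KL). If $|\pi(u)|_1\le\mu/2$, the doubling bound suffices. Otherwise $|\pi(u)|_1>5\sqrt{N\kappa}$. Since $r_t\ge2(|\pi(u)|_1-1)$, we then have $\|g\|\ge(10-\sqrt2)\sqrt\kappa$, and hence $\|\xi\|\ge6\sqrt{2\rho_M}$.

In this case $J_\lambda(u)=\langle(\sigma,\tau),u\rangle-\lambda|\pi(u)|_1$ and $\|(\sigma,\tau)\|\le\sqrt2$. By (8) and (9),
$$\lambda\big(|\pi(u+d)|_1-|\pi(u)|_1\big)\le\sqrt2\|d\|-\frac\eta4\|\xi\|^2\le\eta\|\xi\|\Big(\frac32\sqrt{2\rho_M}-\frac{\|\xi\|}4\Big)\le0.\qquad∎$$

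We now prove the theorem. If some $r_t=0$, the iteration has stopped at a maximizer, so we only consider steps with $r_t>0$.

**Length.** Suppose that the hypotheses of Lemma B.1 hold at times $0,\dots,t$. The gaps are then nonincreasing. By (7), Theorem 4.4 and monotonicity of $s$,
$$\sum_{i=0}^t\|\theta_{i+1}-\theta_i\|\le4\sqrt{\frac N{\rho_m}}\sum_{i=0}^t\frac{\Delta_i-\Delta_{i+1}}{s(\Delta_i)}\le4\sqrt{\frac N{\rho_m}}\int_0^{\Delta_0}\frac{dy}{s(y)}\le R.$$
So $\theta_{t+1}$ lies in the ball, and the hypotheses hold at time $t+1$. By induction they hold at all times, and the total length is at most $R$.

**Rate.** We count the indices $t$ with $\Delta_{t+1}>\epsilon$. By (7), each satisfies $1\le\Gamma(\Delta_t-\Delta_{t+1})/r_t^2$. So at most $4\Gamma\Delta_0/\delta^2$ of them have $r_t>\delta/2$.

For the others, Theorem 4.5 gives $\Delta_t\le\lambda A$ and $r_t^{-2}\le(\lambda A/\Delta_t)^{2/(1+\gamma)}$. There are none if $\epsilon\ge\lambda A$. Otherwise their number is at most
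$$\Gamma\int_\epsilon^{\lambda A}(\lambda A/y)^{2/(1+\gamma)}\,dy=\Gamma\lambda A\,\Psi_\gamma(\lambda A/\epsilon).$$
This proves (2). For the second bound, split at $r_t=w/2$ instead and use $\Delta_t\le Br_t$ from Lemma A.3.

Finite length implies that $\theta_t$ converges. The limit gives a maximizer because $\Delta_t\to0$ and $S$ is continuous. Part 3 follows from Lemma A.2 and (7). ∎

### B.4 Proof of Theorem 4.3 (Deep ReLU Networks)

The first two steps are the usual analysis of a wide network with a zero output layer, as in [4, 5].

**Initialization.** We have $\vartheta'(s)=\frac12+\frac1\pi\arcsin s$ and $\vartheta(1)=1$. So $\vartheta$ is $1$-Lipschitz, its Taylor coefficients are nonnegative, and the even ones are positive.

The Gram matrices of $F_0$ have unit diagonal and off-diagonal entries in $(-1,1)$. Their high even entrywise powers are therefore positive definite. By the Schur product theorem, one application of $\vartheta$ gives a positive definite matrix, and each further application satisfies $\vartheta(G)\succeq G/2$. Hence $0<\rho\le1$.

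Condition on the layers before $l$. Write $b_1,b_2$ for the squared norms of $F_{l-1}(x)$ and $F_{l-1}(x')$, and $b$ for their inner product. Then $\langle F_l(x),F_l(x')\rangle$ is an average of $W$ independent variables with mean $\sqrt{b_1b_2}\,\vartheta(b/\sqrt{b_1b_2})$. For $b_1,b_2\in[\frac12,2]$, these variables are uniformly subexponential, and the mean is Lipschitz in $(b_1,b_2,b)$ with an absolute constant.

Apply Bernstein's inequality [17], a union bound and induction on $l$. For $W\ge C_kN^2\rho^{-2}\log(2N/\beta)$, with probability at least $1-\beta/2$, every entry of the two Gram matrices of $F_k$ is within $\rho/(4N)$ of its limit. Since $a=0$, the initial tangent kernel is block diagonal with these two blocks. Its spectrum therefore lies in $[3\rho/4,\ N+1/4]$.

Standard Gaussian norm bounds [17] also give $\|U_l\|\le3\sqrt W$ for $l\ge2$, and $\|U_1F_0(x)\|\le3\sqrt W$ at every data point. These fail with probability at most $(2k+N)e^{-W/2}\le\beta/2$. We work on the intersection of the two events, which does not depend on $c$, $\lambda$ or $\epsilon$.

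**Assumption 4.1.** Let $R_*=C_0N^{7/2}\rho^{-1/2}$ with $C_0$ a large absolute constant, and let $\Lambda=k6^k/\sqrt W$. For $C_k$ large, the width condition gives
$$R_*+1\le\sqrt W,\qquad \sqrt N\,(2R_*+1)\Lambda\le\sqrt\rho/4.\tag{10}$$

Within distance $R_*+1$ of $\theta_0$, the norms just bounded are at most $4\sqrt W$. Hence $\|F_l\|\le6^l$. For two weight vectors $\theta,\theta'$ in this ball, the features at any data point satisfy
$$\|F_l-F'_l\|\le6\|F_{l-1}-F'_{l-1}\|+\sqrt{2/W}\,6^{l-1}\|\theta-\theta'\|.$$
So $F_k$ is $\Lambda$-Lipschitz in the weights. The same recursion bounds its backpropagation Jacobian $\partial F_k$ by $\Lambda$.

Let $\|\theta-\theta_0\|\le R_*$, so that $\|a\|\le R_*$. The nonzero part of a row of $D_\theta$ is $(F_k,\ a^\top\partial F_k)$, which is within $2R_*\Lambda$ of its initial value. By (10), $\|D_\theta-D_{\theta_0}\|\le\sqrt\rho/4$.

For $\theta'=\theta+\xi$ with $\|\xi\|\le1$, the linearization error of one output is
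$$\langle a',F'_k-F_k\rangle-a^\top\partial F_k\,\xi.$$
Its absolute value is at most $(2R_*+1)\Lambda\|\xi\|$. By (10) again, Assumption 4.1 holds on the ball of radius $R_*$ with
$$\rho_m=\rho/4,\qquad\rho_M=4N,\qquad\zeta=1.$$

**Algorithm 1.** Uniform weights satisfy $1/N\le w\le2/N$ and $\delta\ge4/N^2$. For both regularizers, $B=O(N)$, and $\Delta_0\le2$ by (3). Hence $R\le R_*$.

For KL take $\mu=40N/\sqrt\rho$, which is allowed because the initial mass is at most $1$. The prescribed step then satisfies the conditions of Theorem 4.2 for both regularizers, and $\lambda\Gamma=O(N^3\rho^{-3/2})$. Since $A$ and $1/\delta$ are polynomial in $N$, (2) gives the bounds for Algorithm 1.

**Algorithm 2.** We claim that stage $j$ starts with gap at most $4N^3\delta\lambda_j$ and, for KL, with mass at most $\mu$. This holds for $j=0$, since $\lambda_0\in[1,2)$ and the gap is at most $1+\lambda_0f^*(0)\le2\lambda_0$.

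Suppose a stage at level $\ell$ ends at $u$. Theorem 4.5 applies with $\gamma=0$ and $A\le4N^2$, so the gap at level $\ell$ is at most $2N^2\delta\ell$. Put $v_e=V_e(u)/\ell$ and $p_e=M(v_e)$. Lemma A.3 gives $\sum_eq_ep_e^2\le9N/4$.

- For KL, $M(2v)=\exp(1)M(v)^2$. So the mass at level $\ell/2$ is at most $7N\le\mu$, and $\frac12f^*(2v_e)-f^*(v_e)\le\frac32p_e^2$.
- For $\chi^2$, $M(v)=(1+v/2)_+$, $f^*=M^2-1$ and $M(2v)\le2M(v)$. So $\frac12f^*(2v_e)-f^*(v_e)\le p_e^2+\frac12$.

In both cases $J_\ell(u)-J_{\ell/2}(u)\le4N\ell$. Also $\max J_{\ell/2}\le\max J_\ell$, because $f$-divergences are nonnegative. The new gap is therefore at most $(2N^2\delta+4N)\ell\le2N^3\delta\ell$, as claimed.

Since $N\delta\le2$ and $\lambda_j\le2$, the claim implies the step condition $4\eta\Delta_0\le1$ in every stage. So Lemma B.1 applies as long as the weights stay within $R_*$ of $\theta_0$.

Every step of a stage $j<j_*$ has $r>\delta/2$. By (7), that stage takes $O(N^6\rho^{-3/2}/\delta)$ steps and has length at most $32N^3\sqrt{N/\rho_m}\,\lambda_j$. Since $\sum_j\lambda_j\le4$, these lengths total at most $R_*/2$ for $C_0$ large. By induction on the steps, the weights never leave the ball during these stages.

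The last stage starts with $\Delta_0\le4N^3\delta\lambda$, so its radius in Theorem 4.2 is also at most $R_*/2$. In (2), the term $4\Gamma\Delta_0/\delta^2$ is now polynomial in $N$ and $1/\rho$. Adding the $j_*$ earlier stages gives the bounds for Algorithm 2. ∎

### B.5 Proofs of the Lower Bounds

Let $Z(u)=\varphi(1)-\varphi(2)-\psi(1)+\psi(2)$ and $Z_t=Z(u_t)$. In both examples $Z_0=0$ and
$$Z_{t+1}=Z_t+\eta\big(\sigma(1)-\sigma(2)\big)+2\eta\big(\pi_{21}(u_t)-\pi_{12}(u_t)\big).\tag{11}$$

*Proof of Proposition 5.1.* Here $\eta\le2\lambda/5$, $Z=V_{12}-V_{21}$ and $q_{21}\le\min\{q_{12},1/4\}$. Since $M$ is nondecreasing and $\frac12$-Lipschitz, $\pi_{21}-\pi_{12}\le(-Z)_+/(8\lambda)$. Then (11) gives $Z_{t+1}\le(Z_t)_++2\eta\delta$, so $Z_t\le2\eta\delta t$.

Choose $u^\circ$ with $Z(u^\circ)=1$, $\pi_{11}(u^\circ)=(1+\delta)/2$ and $\pi_{22}(u^\circ)=(1-\delta)/2$. Its diagonal densities are at most $2$ and $3$, so $V_{11}+V_{22}\le6\lambda$. Consequently
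$$V_{21}\le V_{12}\le3\lambda-\tfrac12\le-2\lambda,$$
and its off-diagonal masses vanish. Thus $g(u^\circ)=\frac\delta2\nabla Z$. By concavity,
$$\Delta(u)\ge J_\lambda(u^\circ)-J_\lambda(u)\ge\frac\delta2\big(1-Z(u)\big).$$
A gap of at most $\delta/4$ therefore requires $Z_t\ge\frac12$, and hence $t\ge1/(4\eta\delta)\ge1/(2\lambda\delta)$.

For the other bound, concavity and $L$-smoothness give
$$\Delta_t-\Delta_{t+1}\le\eta\|g(u_t)\|^2\le2L\eta\Delta_t\le\tfrac25\Delta_t.$$
Since $\Delta_0\ge\delta/2$, we get $\Delta_t\ge(3/5)^t\delta/2$, and the claim follows. ∎

*Proof of Proposition 5.2.* Put $Y_t=e^{-Z_t/(2\lambda)}$, so that $Y_t\pi_{12}=\sqrt{\pi_{11}\pi_{22}}$ at $u_t$. By Lemma B.1 the mass is always at most $\mu$, and $\eta\mu/\lambda\le1$. By (11),
$$Y_{t+1}\le Y_te^{\eta\pi_{12}/\lambda}\le Y_t\big(1+2\eta\pi_{12}/\lambda\big)\le Y_t+1.$$
Hence $Y_t\le1+t$.

Every coupling has $\pi_{11}=\pi_{22}$ and $\pi_{12}=\pi_{21}$. The cross-ratio $\pi^*_{12}\pi^*_{21}/(\pi^*_{11}\pi^*_{22})=e^{-1/(2\lambda)}$ then gives $\pi^*_{12}/\pi^*_{11}=e^{-1/(4\lambda)}$. So $\pi^*_{11}\ge1/4$ and $\pi^*_{12}\le\epsilon/(2\lambda)$.

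Suppose that $\Delta_t\le\epsilon$. The equality case of (1) and the inequality $b\log(b/b')-b+b'\ge(\sqrt b-\sqrt{b'})^2$ give
$$\sum_e\big(\sqrt{\pi_e(u_t)}-\sqrt{\pi_e^*}\big)^2\le\epsilon/\lambda\le1/16.$$
It follows that $\pi_{11},\pi_{22}\ge1/16$ and $\pi_{12}\le3\epsilon/\lambda$. Therefore $1+t\ge Y_t\ge\lambda/(48\epsilon)$.

Finally, $\pi_{11}\ge1/16$ forces $V_{11}(u_t)\ge-\lambda$. Each coordinate of $g$ is at most $\frac12$, so $V_{11}(u_t)\le-\frac12+\eta t$. Hence $t\ge2/(5\eta)\ge1/\lambda$. ∎
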